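# A short proof of the oracle inequalities for functional wavelet regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the signal compression estimator of Luo, Qi and Wang (2016) for linear function-on-function models. Their main theorem gives sparse oracle inequalities for a sequence of penalized generalized eigenvalue problems. It assumes Gaussian noise, a restricted eigenvalue condition, and conditions on the signal and the tuning parameters. We give a short proof under the same assumptions, with the same probability and with smaller explicit constants in the error bounds. After taking the square root of the objective function, the Cauchy–Schwarz inequality gives a basic inequality of Lasso type, from which all the bounds follow. We also deduce bounds for the coefficient functions when the smoothing parameter is small enough, and show that the range originally printed for that parameter is too wide.

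**MSC 2010 subject classifications:** 62J05, 62J07.

**Keywords and phrases:** Function-on-function regression, signal compression, generalized eigenvalue problem, oracle inequality, restricted eigenvalue condition.

## 1. Introduction

Regressing one curve on several others is a basic task in functional data analysis. The linear model for this task is

$$y(t)=\mu(t)+\sum_{q=1}^Q\int_0^1\beta_q(t,u)z_q(u)\,du+\varepsilon(t),\qquad 0\le t\le 1. \tag{1.1}$$

Methods for fitting it include basis expansions (Ramsay and Silverman [9]), functional principal components (Yao *et al.* [11]) and penalized additive models (Ivanescu *et al.* [3]). Luo *et al.* [7] replace the predictive curves by their wavelet coefficients. They then estimate the components of the signal one at a time by maximizing a Rayleigh quotient, with the penalty of Qi *et al.* [8] in its denominator.

The main theorem of [7], Theorem 4.2 there, bounds the $l_1$ norm, the $l_1$ error and the prediction error of every estimated component. Its closest relative is Theorem 3.3 in the arXiv version of Luo and Qi [6], which gives the same bounds for vector responses. The proofs of both theorems were placed in supplementary material, and we know of no other proof. We have not seen those supplements, so we make no step-by-step comparison, and individual steps below may also occur there.

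In this paper, we derive the whole theorem from one inequality. We compare the estimate with a single feasible vector and take square roots. The Cauchy–Schwarz inequality then turns the squared penalty in the denominator into an additive norm penalty. The noise term that is quadratic in the $l_1$ error never appears, so no preliminary bound on the component being estimated is needed. The first and the higher order components are handled by the same argument. We use no stationarity conditions and no perturbation theory for eigenvectors or projections. The only result quoted is Gaussian concentration.

Several ingredients are borrowed. The cone argument is that of Bickel *et al.* [2], and the eigenvalue gap is used as in the curvature lemma of Vu and Lei [10]. The role of scale invariance is stressed by Luo and Qi [5, 6]. Linearizing a square root by convexity is familiar from the square-root Lasso of Belloni *et al.* [1], where it is applied to the loss.

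Section 2 recalls the estimator, Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the proofs, and Appendix B contains an example concerning the smoothing parameter.

## 2. Signal compression approach

### 2.1. Expansion of the signal

Following [7], we work with the wavelet form of $n$ observations from (1.1),

$$\mathbf Y(t)=\mu(t)\mathbf 1_n+\mathbf X\boldsymbol\beta(t)+\boldsymbol\varepsilon(t). \tag{2.1}$$

Here $\mathbf X=(x_{il})$ is a nonrandom $n\times p$ matrix with centered columns, and the coordinates of $\boldsymbol\beta$ belong to $L^2[0,1]$. Let $J$ be the set of indices of its nonzero coordinates and let $s=|J|$. Put $\mathbf Z=\mathbf X/\sqrt n$ and $\mathbf S=\mathbf Z^{\mathrm T}\mathbf Z$. A norm without a subscript is the $L^2[0,1]$ norm.

Write the singular value decomposition of the signal as

$$\mathbf Z\boldsymbol\beta(t)=\sum_{k=1}^K\boldsymbol\gamma_kw_k(t). \tag{2.2}$$

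The $\boldsymbol\gamma_k\in\mathbb R^n$ are orthonormal, the $w_k$ are orthogonal, and the numbers $\mu_k=\|w_k\|^2>0$ are in decreasing order. They are the eigenvalues denoted by $\mu_k(\boldsymbol\Xi)$ in [7]. The components to be estimated are

$$\boldsymbol\alpha_k=\mu_k^{-1}\int_0^1\boldsymbol\beta(t)w_k(t)\,dt .$$

Each $\boldsymbol\alpha_k$ is supported in $J$ and satisfies $\mathbf Z\boldsymbol\alpha_k=\boldsymbol\gamma_k$. Set $\boldsymbol\beta_k=\sum_{j\le k}\boldsymbol\alpha_jw_j$.

### 2.2. Estimation of $\boldsymbol\alpha_k$ and $w_k(t)$

Let $\bar y$ be the mean response curve, and define

$$\widehat{\mathbf B}=\frac1{n^2}\mathbf X^{\mathrm T}\left\{\int_0^1(\mathbf Y-\bar y\mathbf 1_n)(\mathbf Y-\bar y\mathbf 1_n)^{\mathrm T}dt\right\}\mathbf X,\qquad 
\|\mathbf v\|_\lambda^2=(1-\lambda)\|\mathbf v\|_2^2+\lambda\|\mathbf v\|_1^2 .$$

The estimate $\widehat{\boldsymbol\alpha}_k$ is any global solution of

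$$\max_{\mathbf v\in\mathbb R^p}\ \frac{\mathbf v^{\mathrm T}\widehat{\mathbf B}\mathbf v}{\mathbf v^{\mathrm T}\mathbf S\mathbf v+\tau^{(k)}\|\mathbf v\|_{\lambda^{(k)}}^2}
\quad\text{subject to}\quad \mathbf v^{\mathrm T}\mathbf S\mathbf v=1,\quad \widehat{\boldsymbol\alpha}_j^{\mathrm T}\mathbf S\mathbf v=0\ \ (j<k). \tag{2.3}$$

Thus the vectors $\widehat{\boldsymbol\gamma}_k=\mathbf Z\widehat{\boldsymbol\alpha}_k$ are orthonormal. Since (2.3) does not determine signs, we follow the usual convention $\widehat{\boldsymbol\gamma}_k^{\mathrm T}\boldsymbol\gamma_k\ge0$.

Next let $\widehat w_k^0=n^{-1}\widehat{\boldsymbol\alpha}_k^{\mathrm T}\mathbf X^{\mathrm T}\mathbf Y$. For $\eta>0$, the estimate $\widehat w_k$ minimizes

$$\|v-\widehat w_k^0\|^2+\eta\|v''\|^2 \tag{2.4}$$

over the Sobolev space $H^2[0,1]$. For $\eta=0$, it is $\widehat w_k^0$. Finally, $\widehat{\boldsymbol\beta}_k=\sum_{j\le k}\widehat{\boldsymbol\alpha}_j\widehat w_j$.

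## 3. Oracle inequalities in high-dimensional settings

The following conditions are those of [7].

**Condition 1.** *There are $c>1$ and $\kappa>0$ such that $\|\mathbf Z\mathbf v\|_2\ge\kappa\|\mathbf v_{J_0}\|_2$ whenever $|J_0|\le s$ and $\|\mathbf v_{J_0^c}\|_1\le c\|\mathbf v_{J_0}\|_1$.*

With $R=\sqrt s/\kappa$, we need only the consequence

$$\|\mathbf v_{J^c}\|_1\le c\|\mathbf v_J\|_1\quad\Longrightarrow\quad\|\mathbf v_J\|_1\le R\|\mathbf Z\mathbf v\|_2. \tag{3.1}$$

In particular, $\|\boldsymbol\alpha_k\|_1\le R$ and $\boldsymbol\beta_K=\boldsymbol\beta$.

**Condition 2.** *The noise curves $\varepsilon_1,\dots,\varepsilon_n$ are independent copies of a centered Gaussian element of $L^2[0,1]$.*

Let $M_\varepsilon$ be the median of $\|\varepsilon_1\|$, and put

$$\sigma^2=\sup_{\|u\|=1}E\langle u,\varepsilon_1\rangle^2,\qquad C_0=2\max\{M_\varepsilon/\sqrt{\ln2},\,2\sigma\},\qquad\varpi=\sqrt{\ln(p)/n}.$$

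**Condition 3.** *The matrix $\mathbf S$ has unit diagonal, and $\mu_1>\dots>\mu_K$.*

Set $c_2=\min_{k<K}(\mu_k-\mu_{k+1})/\mu_k$, with $c_2=1$ if $K=1$. Set also $c_3=\mu_1/\mu_K$ and $r_k=\|\boldsymbol\alpha_k\|_1/\|\boldsymbol\alpha_1\|_1$.

**Theorem 3.1.** *Let Conditions 1–3 hold, and let*

$$\mu_1\ge\hbar^2C_0^2\varpi^2s/\kappa^2,\qquad
\tau^{(k)}=\frac{A^{(k)}C_0\varpi}{\|\boldsymbol\alpha_1\|_1\sqrt{\mu_1}},\qquad c^{-1}+\delta_0<\lambda^{(k)}\le1, \tag{3.2}$$

*where $\hbar$, $A^{(k)}$ and $\delta_0$ are positive. There is an event $\Omega$, not depending on the tuning parameters, with*

$$P(\Omega)\ge1-2e^{M_\varepsilon^2/2\sigma^2}p^{1-C_0^2/4\sigma^2}, \tag{3.3}$$

*on which the inequalities*

$$\begin{aligned}
\|\widehat{\boldsymbol\alpha}_k\|_1&\le2\sqrt c\,\|\boldsymbol\alpha_k\|_1\le2\sqrt{cs}/\kappa,\\
\|\widehat{\boldsymbol\alpha}_k-\boldsymbol\alpha_k\|_1&\le9(1+c)c_2^{-1}r_kA^{(k)}C_0\kappa^{-2}\mu_1^{-1/2}\varpi s,\\
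\tfrac1n\|\mathbf X(\widehat{\boldsymbol\alpha}_k-\boldsymbol\alpha_k)\|_2^2&\le81c_2^{-2}r_k^2(A^{(k)}C_0/\kappa)^2\mu_1^{-1}\varpi^2s
\end{aligned} \tag{3.4}$$

*hold in the following cases.*

*(a). They hold for $k=1$ if $A^{(1)}\ge A_1^L$ and $\hbar\ge\hbar_0$, where $A_1^L$ and $\hbar_0$ depend only on $c,c_2,\delta_0$.*

*(b). Suppose in addition that*

$$\max_k\|\boldsymbol\alpha_k\|_1\le c_4\min_k\|\boldsymbol\alpha_k\|_1,\qquad\kappa^{-2}\mu_1^{-1/2}C_0\varpi s\le c_5\|\boldsymbol\alpha_1\|_1. \tag{3.5}$$

*There are constants $\hbar_0$ and $A_j^L<A_j^U$, $1\le j\le K$, depending only on $\delta_0,c,c_2,\dots,c_5$, such that (3.4) holds for any $k\le K$ provided that $\hbar\ge\hbar_0$, $A^{(k)}\ge A_k^L$, and $A_j^L\le A^{(j)}\le A_j^U$ for all $j<k$.*

This contains Theorem 4.2 of [7]. Part (a) there has $\sqrt{6c}$ in place of our $2\sqrt c$, and $4(1+\sqrt{6c})>13$ in place of our $9$. Part (b) there follows from $r_k\le c_4$, with

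$$D_{k,1}=2\sqrt c,\qquad D_{k,4}=9(1+c)c_4/c_2,\qquad D_{k,2}=81c_4^2/c_2^2.$$

As in [7], no upper bound is imposed on $A^{(k)}$, and $\hbar_0$ does not depend on it.

We turn to the coefficient functions. For a vector of functions $\mathbf M$, let $\|\mathbf M\|_{1,2}^2=\int_0^1\|\mathbf M(t)\|_1^2dt$ and $\|\mathbf M\|_{L^2}^2=\int_0^1\|\mathbf M(t)\|_2^2dt$.

**Theorem 3.2.** *Let the hypotheses of part (a) or (b) of Theorem 3.1 hold with $k=K_0$. Suppose that $w_k\in H^2[0,1]$ and*

$$\eta\|w_k''\|^2\le C_0^2\varpi^2s/\kappa^2,\qquad 1\le k\le K_0. \tag{3.6}$$

*Then, on $\Omega$,*

$$\begin{aligned}
\|\widehat w_k-w_k\|&\le DC_0\kappa^{-1}\varpi\sqrt s,\qquad 1\le k\le K_0,\\
\|\widehat{\boldsymbol\beta}_{K_0}-\boldsymbol\beta_{K_0}\|_{1,2}&\le DC_0\kappa^{-2}\varpi s,\\
\|\mathbf X(\widehat{\boldsymbol\beta}_{K_0}-\boldsymbol\beta_{K_0})\|_{L^2}&\le\sqrt n\,DC_0\kappa^{-1}\varpi\sqrt s,
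\end{aligned}$$

*where $D$ depends only on $c,c_2,A^{(1)},\dots,A^{(K_0)}$ and, if $K_0>1$, on $c_3,c_4$.*

These are the conclusions of Theorem 4.3 of [7], but (3.6) replaces the range of $\eta$ printed there. Appendix B shows that some such change is necessary. The main theorem does not involve $\eta$ and is unaffected.

## 4. Discussion

The proof reduces (2.3) to the inequality (A.9) below, which has the form of the basic inequality for the Lasso. Gaussianity is used only to bound $P(\Omega)$. The proof of Theorem 3.1 uses only the Hilbert space structure of $L^2[0,1]$, so it also applies to the vector responses of [6].

The numerical constants in (3.4) do not grow with $k$, because the errors of earlier components are absorbed by the threshold $A_k^L$. That threshold depends on $A_1^U,\dots,A_{k-1}^U$. Hence Theorem 3.1, like the original, does not assert that one value of $\tau$ works for all components.

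## Appendix A: Proofs of theorems

### A.1. Proof of Theorem 3.1

We may assume $p\ge2$, since otherwise (3.3) is vacuous. Let

$$\Omega=\Big\{\max_{l\le p}\Big\|\frac1n\sum_{i=1}^nx_{il}\varepsilon_i\Big\|\le C_0\varpi\Big\}.$$

By Conditions 2 and 3, each $n^{-1/2}\sum_ix_{il}\varepsilon_i$ is distributed as $\varepsilon_1$. Gaussian concentration (Lemma 3.1 in Ledoux and Talagrand [4]) states that $P(\|\varepsilon_1\|>y)\le\exp\{-(y-M_\varepsilon)^2/2\sigma^2\}$ for $y>M_\varepsilon$. Take $y=C_0\sqrt{\ln p}$ and use $(y-M_\varepsilon)^2\ge y^2/2-M_\varepsilon^2$. A union bound gives (3.3). From now on we work on $\Omega$.

We argue by induction. Fix $k$ and numbers $A_1^U,\dots,A_{k-1}^U$, and suppose that (3.4) holds for every $j<k$, with $A^{(j)}\le A_j^U$. For $k=1$ this assumes nothing. Let $L=\min\{A^{(k)},\hbar\}$. We will show that (3.4) holds for $k$ whenever $L\ge L_k$, for a constant $L_k\ge1$.

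Constants, including the generic constant $C$, depend only on $c,c_2,\delta_0$ when $k=1$. When $k>1$ they may also depend on $k$, $c_3,c_4,c_5$ and $A_1^U,\dots,A_{k-1}^U$. They never depend on $A^{(k)}$ or $\hbar$.

Write $\tau=\tau^{(k)}$, $\lambda=\lambda^{(k)}$, $\boldsymbol\alpha=\boldsymbol\alpha_k$, $\mathbf a=\widehat{\boldsymbol\alpha}_k$, $\mathbf h=\mathbf a-\boldsymbol\alpha$, and

$$m=\|\boldsymbol\alpha\|_1,\qquad x=\|\mathbf Z\mathbf h\|_2,\qquad\theta=C_0\varpi/\sqrt{\mu_k},\qquad\omega=\tau m,\qquad\xi=\min\{m,\omega R^2\}.$$

Since $m\le R$, the inequalities (3.4) amount to

$$\|\mathbf a\|_1\le2\sqrt c\,m,\qquad\|\mathbf h\|_1\le9(1+c)\omega R^2/c_2,\qquad x\le9\omega R/c_2. \tag{A.1}$$

Note that $\|\cdot\|_\lambda$ is a norm with $c^{-1/2}\|\cdot\|_1\le\|\cdot\|_\lambda\le\|\cdot\|_1$.

We have $\mu_1\le C\mu_k$ and $\|\boldsymbol\alpha_j\|_1\le Cm$ for $j\le k$; both are trivial when $k=1$. Therefore (3.2) and $m\le R$ give

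$$\theta R\le C/L,\qquad\theta\le C\omega/L,\qquad\text{and hence}\qquad\theta Rm\le C\xi/L. \tag{A.2}$$

Let $\Delta^2=\sum_{j<k}\|\widehat{\boldsymbol\gamma}_j-\boldsymbol\gamma_j\|_2^2$, which is zero when $k=1$. When $k>1$, the induction hypothesis gives $\Delta\le C\theta R$, while (3.5) and (A.2) give $\theta R^2\le C\xi$. In both cases,

$$\Delta\le C\theta R,\qquad\Delta^2+\theta^2m^2\le C\theta\xi. \tag{A.3}$$

Define linear maps from $\mathbb R^p$ to $L^2[0,1]$ by

$$F\mathbf v=\mu_k^{-1/2}\mathbf v^{\mathrm T}\mathbf S\boldsymbol\beta,\qquad N\mathbf v=\mu_k^{-1/2}n^{-1}\mathbf v^{\mathrm T}\mathbf X^{\mathrm T}\boldsymbol\varepsilon,\qquad G=F+N.$$

As $\mathbf X^{\mathrm T}\mathbf 1_n=\mathbf 0$, we have $\mathbf v^{\mathrm T}\widehat{\mathbf B}\mathbf v=\mu_k\|G\mathbf v\|^2$. By (2.2) and the definition of $\Omega$,

$$\|F\mathbf v\|^2=\sum_{j=1}^K\frac{\mu_j}{\mu_k}(\boldsymbol\gamma_j^{\mathrm T}\mathbf Z\mathbf v)^2\le C\|\mathbf Z\mathbf v\|_2^2,\qquad\|N\mathbf v\|\le\theta\|\mathbf v\|_1. \tag{A.4}$$

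**Step 1: the comparison vector.** Let

$$\mathbf b=\boldsymbol\alpha-\sum_{j<k}(\widehat{\boldsymbol\gamma}_j^{\mathrm T}\boldsymbol\gamma_k)\widehat{\boldsymbol\alpha}_j.$$

Then $\mathbf Z\mathbf b$ is the projection of $\boldsymbol\gamma_k$ onto the orthogonal complement of $\widehat{\boldsymbol\gamma}_1,\dots,\widehat{\boldsymbol\gamma}_{k-1}$. For $j<k$, orthogonality shows that $|\widehat{\boldsymbol\gamma}_j^{\mathrm T}\boldsymbol\gamma_k|$ and $|\boldsymbol\gamma_j^{\mathrm T}\widehat{\boldsymbol\gamma}_k|$ are both at most $\|\widehat{\boldsymbol\gamma}_j-\boldsymbol\gamma_j\|_2$. Also $\|\widehat{\boldsymbol\alpha}_j\|_1\le Cm$ by the induction hypothesis. So

$$\|\mathbf Z\mathbf b-\boldsymbol\gamma_k\|_2\le\Delta,\qquad\|\mathbf b-\boldsymbol\alpha\|_1\le C\Delta m\le C\xi/L,\qquad \|\mathbf b\|_1\le Cm. \tag{A.5}$$

Put $\rho=\boldsymbol\gamma_k^{\mathrm T}\widehat{\boldsymbol\gamma}_k\in[0,1]$. From (A.4),

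$$\begin{aligned}
\|F\mathbf a\|^2&\le C\Delta^2+\rho^2+(1-c_2)(1-\rho^2),\\
\|F\mathbf b\|^2&\ge(\boldsymbol\gamma_k^{\mathrm T}\mathbf Z\mathbf b)^2=(1-\|\mathbf Z\mathbf b-\boldsymbol\gamma_k\|_2^2)^2\ge1-2\Delta^2.
\end{aligned}$$

Since $1-\rho^2\ge1-\rho=x^2/2$, it follows that

$$\|F\mathbf a\|^2-\|F\mathbf b\|^2\le-c_2x^2/2+C\Delta^2. \tag{A.6}$$

**Step 2: the basic inequality.** Put

$$g=\|G\mathbf b\|,\qquad\nu=\frac{g^2\tau\|\mathbf b\|_\lambda}{1+\tau\|\mathbf b\|_\lambda^2}.$$

Because $\|F\boldsymbol\alpha\|=1$, (A.2)–(A.5) give $|g-1|\le C\Delta+\theta\|\mathbf b\|_1\le C/L$. By (A.5), the ratio $\|\mathbf b\|_\lambda/\|\boldsymbol\alpha\|_\lambda$ is also within $C/L$ of $1$. Take $L_k$ so large that $g$ and this ratio lie in $[0.95,1.05]$, and that $\Delta<1$. Then

$$\nu\le\tfrac65\tau\|\boldsymbol\alpha\|_\lambda,\qquad
\frac\theta\nu=\frac1{g^2}\Big(\frac\theta{\tau\|\mathbf b\|_\lambda}+\theta\|\mathbf b\|_\lambda\Big)\le C\Big(\frac\theta\omega+\theta R\Big)\le\frac CL. \tag{A.7}$$

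We have $0<\|\mathbf Z\mathbf b\|_2\le1$, and $\mathbf b/\|\mathbf Z\mathbf b\|_2$ is feasible in (2.3). By scale invariance, its objective value is at least $\mu_kg^2/(1+\tau\|\mathbf b\|_\lambda^2)$. The optimality of $\mathbf a$ and the Cauchy–Schwarz inequality in $\mathbb R^2$ yield

$$\frac{\|G\mathbf a\|}g\ge\sqrt{\frac{1+\tau\|\mathbf a\|_\lambda^2}{1+\tau\|\mathbf b\|_\lambda^2}}
\ge\frac{1+\tau\|\mathbf a\|_\lambda\|\mathbf b\|_\lambda}{1+\tau\|\mathbf b\|_\lambda^2}
=1+\frac\nu{g^2}(\|\mathbf a\|_\lambda-\|\mathbf b\|_\lambda). \tag{A.8}$$

On the other hand, $\|G\mathbf a\|\le\|F\mathbf a+N\mathbf b\|+\theta\|\mathbf a-\mathbf b\|_1$. Using $gy-g^2\le(y^2-g^2)/2$ with $y=\|F\mathbf a+N\mathbf b\|$, we obtain

$$\begin{aligned}
\nu(\|\mathbf a\|_\lambda-\|\mathbf b\|_\lambda)-g\theta\|\mathbf a-\mathbf b\|_1
&\le\tfrac12\big(\|F\mathbf a+N\mathbf b\|^2-\|F\mathbf b+N\mathbf b\|^2\big)\\
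&=\tfrac12\big(\|F\mathbf a\|^2-\|F\mathbf b\|^2\big)+\langle F(\mathbf a-\mathbf b),N\mathbf b\rangle\\
&\le-c_2x^2/4+C\Delta^2+C(x+\Delta)\theta m\\
&\le-c_2x^2/5+C\theta\xi .
\end{aligned}$$

The third line uses (A.4)–(A.6). The fourth uses Young's inequality and (A.3).

Now divide by $\nu$, apply (A.7), and replace $\mathbf b$ by $\boldsymbol\alpha$. By (A.5), the replacement costs at most $C\xi/L$. The result is

$$\frac{c_2x^2}{5\nu}+\|\mathbf a\|_\lambda-\|\boldsymbol\alpha\|_\lambda\le\zeta(\|\mathbf h\|_1+\xi), \tag{A.9}$$

with $\zeta=C/L$. We enlarge $L_k$, for the last time, so that $\zeta\le\frac14\min\{\delta_0,c^{-1/2}\}$.

**Step 3: the three bounds.** Since $\xi\le m$, (A.9) gives $c^{-1/2}\|\mathbf a\|_1\le m+\zeta(\|\mathbf a\|_1+2m)$. Hence $\|\mathbf a\|_1\le2\sqrt c\,m$, which is the first bound in (A.1).

By the Cauchy–Schwarz inequality, $\|\boldsymbol\alpha\|_\lambda\|\mathbf a\|_\lambda\ge(1-\lambda)\boldsymbol\alpha^{\mathrm T}\mathbf a+\lambda m\|\mathbf a\|_1$. As $\boldsymbol\alpha$ is supported in $J$,

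$$\|\boldsymbol\alpha\|_\lambda(\|\mathbf a\|_\lambda-\|\boldsymbol\alpha\|_\lambda)\ge(1-\lambda)\boldsymbol\alpha^{\mathrm T}\mathbf h+\lambda m(\|\mathbf a\|_1-m)\ge m(\lambda\|\mathbf h_{J^c}\|_1-\|\mathbf h_J\|_1).$$

Multiply (A.9) by $\|\boldsymbol\alpha\|_\lambda/m\le1$, and use the upper bound on $\nu$ in (A.7):

$$\frac{c_2x^2}{6\omega}+\lambda\|\mathbf h_{J^c}\|_1-\|\mathbf h_J\|_1\le\zeta(\|\mathbf h\|_1+\omega R^2). \tag{A.10}$$

Suppose first that $\|\mathbf h_{J^c}\|_1>c\|\mathbf h_J\|_1$. Then

$$\lambda\|\mathbf h_{J^c}\|_1-\|\mathbf h_J\|_1\ge\delta_0\|\mathbf h_{J^c}\|_1\ge2\zeta\|\mathbf h\|_1 .$$

So (A.10) gives $\|\mathbf h\|_1\le\omega R^2$ and $x^2\le3\omega^2R^2/(2c_2)$. These imply (A.1), because $c_2\le1$.

Otherwise, (3.1) gives $\|\mathbf h_J\|_1\le Rx$ and $\|\mathbf h\|_1\le(1+c)Rx$. Since $\zeta\le\min\{\lambda,1/4\}$, (A.10) gives

$$\frac{c_2x^2}{6\omega}\le\frac54Rx+\frac14\omega R^2\le\frac32R\max\{x,\omega R\}.$$

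Hence $x\le9\omega R/c_2$, and (A.1) follows again. This completes the induction step.

For part (a), take $A_1^L=\hbar_0=L_1$. For part (b), define successively $A_k^L=L_k$ and $A_k^U=2L_k$. Since $c_3^{-1}=\mu_K/\mu_1\le e^{-c_2(K-1)}$, we have $K\le1+c_2^{-1}\ln c_3$. Thus $\hbar_0=\max\{L_k:k\le1+c_2^{-1}\ln c_3\}$ serves for every component and depends only on $\delta_0,c,c_2,\dots,c_5$. $\square$

### A.2. Proof of Theorem 3.2

Let $D$ denote a generic constant of the stated kind. We have

$$\widehat w_k^0-w_k=(\widehat{\boldsymbol\gamma}_k-\boldsymbol\gamma_k)^{\mathrm T}\mathbf Z\boldsymbol\beta+n^{-1}\widehat{\boldsymbol\alpha}_k^{\mathrm T}\mathbf X^{\mathrm T}\boldsymbol\varepsilon .$$

So on $\Omega$, for $k\le K_0$, Theorem 3.1 gives

$$\|\widehat w_k^0-w_k\|\le\sqrt{\mu_1}\|\widehat{\boldsymbol\gamma}_k-\boldsymbol\gamma_k\|_2+C_0\varpi\|\widehat{\boldsymbol\alpha}_k\|_1\le DC_0\varpi R. \tag{A.11}$$

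Comparing $\widehat w_k$ with $w_k$ in (2.4) gives $\|\widehat w_k-\widehat w_k^0\|\le\|w_k-\widehat w_k^0\|+\sqrt\eta\,\|w_k''\|$. Together with (3.6) and (A.11), this proves the first bound. Next,

$$\begin{aligned}
\|\widehat{\boldsymbol\alpha}_k\widehat w_k-\boldsymbol\alpha_kw_k\|_{1,2}&\le\|\widehat{\boldsymbol\alpha}_k\|_1\|\widehat w_k-w_k\|+\sqrt{\mu_1}\|\widehat{\boldsymbol\alpha}_k-\boldsymbol\alpha_k\|_1\le DC_0\varpi R^2,\\
\|\widehat{\boldsymbol\gamma}_k\widehat w_k-\boldsymbol\gamma_kw_k\|_{L^2}&\le\|\widehat w_k-w_k\|+\sqrt{\mu_1}\|\widehat{\boldsymbol\gamma}_k-\boldsymbol\gamma_k\|_2\le DC_0\varpi R.
\end{aligned}$$

Summing over $k\le K_0\le1+c_2^{-1}\ln c_3$ gives the other two bounds. $\square$

## Appendix B: The range of the smoothing parameter

Theorem 4.3 of [7] is printed with the range $0\le\eta\le C_0/(C_\beta s)$, where $C_\beta=\max_q\iint(\partial_t^2\beta_q)^2$. This range does not shrink with $n$, so the smoothing bias can persist.

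Take $Q=1$, the kernel $\beta_1(t,u)=t^2$, and $z_i=x_{i1}\phi+x_{i2}\psi$, where $\phi$ and $\psi$ are the Haar scaling function and wavelet. Let $n$ be a multiple of $4$, and let the two columns of $\mathbf X$ be centered, orthogonal vectors of signs. Let each $\varepsilon_i$ be a constant function with a standard normal value. Then

$$p=2,\qquad\boldsymbol\beta(t)=(t^2,0)^{\mathrm T},\qquad w_1(t)=t^2,\qquad s=K=\kappa=\sigma=1,\qquad C_0=C_\beta=4.$$

Thus $\eta=1$ is in the printed range. Fix $A^{(1)}$ and $\hbar$ large enough for both that theorem and Theorem 3.1, and choose the tuning parameters as in (3.2). The remaining hypotheses hold for all large $n$, with $c_4=c_5=1$.

Let $T$ be the linear map $\widehat w_1^0\mapsto\widehat w_1$ defined by (2.4) with $\eta=1$. Its normal equation gives $\|Tf\|^2+\|(Tf)''\|^2=\langle f,Tf\rangle$. Therefore $\|Tf\|\le\|f\|$, and $Tw_1\ne w_1$ because $w_1''\ne0$. By (A.11), which does not involve $\eta$, we have on $\Omega$

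$$\|\widehat w_1-w_1\|\ge\|Tw_1-w_1\|-\|\widehat w_1^0-w_1\|\ge\|Tw_1-w_1\|-O(n^{-1/2}).$$

Since $M_\varepsilon<1$, the right side of (3.3) exceeds $1-\sqrt e/4>1/2$. So the error stays bounded away from zero with probability greater than $1/2$. The printed statement would make it $O(n^{-1/2})$ with probability greater than $1/2$, which is impossible for large $n$.
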